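# Learning to Optimize with Sparse Updates: The Exact Linear Rates Attainable by Augmenting a Baseline Every N Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learned optimizer can inherit linear convergence from a classical baseline if its corrections decay geometrically and are injected only once every $N$ iterations. Existing theory bounds the damage that such corrections can do. We ask how much they can help. For smooth strongly convex functions with condition number $\kappa$, we prove a lower bound for every linear baseline and every rule for choosing the corrections, including randomized rules with unlimited memory. The bound depends on the baseline only through its step response. For gradient descent it is attained at every horizon and for every injection schedule. With step size equal to the inverse smoothness constant, the best dimension-free rate is
$$\Big(1-\sqrt{1-(1-1/\kappa)^N}\Big)^{1/N}.$$
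For Nesterov's accelerated method the bound gives the exact rate when $N=2$ and whenever $N\le c_0\kappa^{1/4}$, and the order of this range is sharp. For every $N\ge2$, no sparse augmentation of Nesterov's method attains the optimal rate $1-1/\sqrt\kappa$. These losses disappear on quadratic objectives, so quadratic benchmarks cannot reveal them.

## 1 Introduction

The speed limit for first-order minimization of smooth strongly convex functions is known exactly. The triple momentum method [16] reduces the distance to the minimizer at the linear rate $1-1/\sqrt\kappa$. The information-theoretic exact method (ITEM) [15] improves the constant, and it matches the lower bound of Drori and Taylor [5] at every horizon. Both methods apply a precisely tuned correction after every gradient evaluation.

Learning to optimize (L2O) replaces such tuning by training [1]. Convergence can then be retained through safeguards [7], or by learning bounded deviations from a classical method [2, 10]. Martin, Manchester and Furieri [11] extend the second approach to linear rates. Suppose that a baseline converges as $p(t)\gamma^t$ for a polynomial $p$, and that $p(N)\gamma^N<1$. Their Theorem 1 shows that geometrically decaying corrections injected once every $N$ steps leave a rate no worse than $p(N)^{1/N}\gamma$. This is how they augment Nesterov's accelerated gradient (NAG) method. Their completeness theorem, however, uses a correction at every step. It does not say which rates remain available under sparse injection.

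Occasional corrections have also been studied outside L2O. Luner and Grimmer [9] quantify the gain from extrapolating at the end of a gradient descent run, and [18] analyzes explicit terminal and periodic extrapolation rules. Khaled et al. [8] apply Nesterov momentum after every $N$ gradient steps and obtain an $O(1/(NK^2))$ objective gap after $K$ rounds on smooth convex problems. For momentum methods without corrections, exact worst-case rates were recently determined in [13, 14]. These works analyze particular update rules. We know of no exact characterization of the best rate over all rules for any $N\ge2$.

Our goal is to provide one. In control terms, the baseline is an inner loop, and the learned component is a supervisor that can reset its state only at sampling instants. We show that the supervisor is limited by one number: the $N$-step response of the inner loop on the flattest quadratic in the class.

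*Contributions:* First, we prove a lower bound for every linear baseline and every injection schedule. It holds with high probability under one distribution of objectives, so training on that distribution cannot overcome it. Second, we match the bound exactly for gradient descent and for the proximal point method. The case $N=1$ is the theorem of [5, 15]. Third, we determine the exact rate for NAG for periods up to order $\kappa^{1/4}$, and we show that every period $N\ge2$ excludes the optimal rate.

Our hard instance adapts the chain of [5], and our outer recursions are those of [15, 16]. The new ingredients are two facts about a block of $N$ baseline steps. From any initial state, the block can be made to reveal only one link of the chain. Conversely, its $N$ gradients can be averaged into one vector that is exactly as useful as one gradient of a better-conditioned problem.

*Notation:* The Euclidean norm is $|\cdot|$. We fix $0<\mu<\beta$ and write $\kappa=\beta/\mu$ and $r=1-1/\kappa$. The class of $\beta$-smooth, $\mu$-strongly convex functions on $\mathbb R^d$ is $\mathcal F_d$, and $x^\star$ is the minimizer of $F\in\mathcal F_d$. We write $a\asymp b$ if $a/b$ lies between two positive absolute constants.

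## 2 Problem formulation

We consider augmented algorithms of the form
$$\xi_{t+1}=\pi(F,\xi_t)+v_t,\qquad \pi(F,\xi)=A\xi+B\,\nabla F(C\xi). \tag{1}$$
The state $\xi_t$ consists of $n$ vectors in $\mathbb R^d$. The matrices $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times1}$ and $C\in\mathbb R^{1\times n}$ act blockwise and do not depend on $F$ or $d$. We assume that some $\iota\in\mathbb R^n$ satisfies $A\iota=\iota$ and $C\iota=1$, so that $\xi^\star=\iota x^\star$ is a fixed point. We call $\pi$ a *linear baseline* and $y_t=C\xi_t$ its *query*. Gradient descent, NAG, the heavy-ball method and the triple momentum method all have this form.

**Definition 1.** A *schedule* is a sequence of positive integers $N_1,N_2,\dots$, with partial sums $T_k$ and $T_0=0$. The iterations $T_{k-1}\le t<T_k$ form *block* $k$. An augmentation *follows the schedule* if:

- $v_t=0$ unless $t+1\in\{T_1,T_2,\dots\}$;
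- $v_t$ is a measurable function of $\xi_0$, of the answers $(F(y_i),\nabla F(y_i))_{i\le t}$, and of a random seed independent of $F$.

It is *$N$-sparse* if $N_k=N$ for all $k$.

The $N$-sparse pattern is that of [11, Theorem 1]. The augmentation sees every evaluation made by the baseline and makes none of its own, so iterations count oracle calls. We do not restrict its size, memory or computation. Our question is the following.

*What is the fastest linear convergence that an $N$-sparse augmentation can extract from a given baseline?*

**Definition 2.** The *optimal $N$-sparse rate* $\gamma_N(\pi)$ is the infimum of all $\gamma>0$ with the following property. There is a polynomial $p$ such that, for every $d$, some $N$-sparse augmentation satisfies
$$\mathbb E|\xi_t-\xi^\star|\le p(t)\gamma^t|\xi_0-\xi^\star|\qquad\text{for all }F\in\mathcal F_d,\ \xi_0,\ t. \tag{2}$$

This is linear convergence in the sense of [11], with $p$ independent of the dimension and with an expectation over the seed.

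## 3 The linear rates attainable by sparse augmentation

To a point $y$ we attach a short and a long gradient step,
$$y^+=y-\tfrac1\beta\nabla F(y),\qquad c(y)=y-\tfrac1\mu\nabla F(y),\qquad\text{so that}\quad y^+=ry+\tfrac1\kappa c(y). \tag{3}$$
We regard $c$ as the input of the baseline and $y^+$ as its output. With $\bar A=A+\mu BC$, we have $\pi(F,\xi)=\bar A\xi-\mu B\,c(C\xi)$.

Consider a block that starts from a state $\xi$. Relabel its queries $y_1,\dots,y_N$ and put $c_j=c(y_j)$. Then
$$y_j^+=rC\bar A^{j-1}\xi+\sum_{i=1}^jh_{j-i}c_i,\qquad h_0=\tfrac1\kappa,\quad h_l=-r\mu C\bar A^{l-1}B\ \ (l\ge1). \tag{4}$$
We call the first term the *free response*, and we define
$$q(N)=\sum_{l=0}^{N-1}\max\{h_l,0\},\qquad r_N=1-q(N). \tag{5}$$
When all $h_l\ge0$, the sequence $q(N)$ is the step response of (4).

For a schedule with $q_k:=q(N_k)<1$, let $E_0=1$ and
$$E_k=\frac{E_{k-1}+\sqrt{q_k(E_{k-1}^2-1+q_k)}}{1-q_k},\qquad\text{so that}\quad (E_k-E_{k-1})^2=q_k(E_k^2-1). \tag{6}$$
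This sequence is strictly increasing, and Appendix A shows that
$$\prod_{k=1}^K(1-\sqrt{q_k})\le\frac1{E_K}\le2\prod_{k=1}^K(1-\sqrt{q_k}). \tag{7}$$

**Theorem 1.** *Let $\pi$ be a linear baseline, and let $N_1,\dots,N_K$ satisfy $q(N_k)<1$. For every $\varepsilon>0$ there are a dimension $d$ and a distribution $\mathcal D$ on $\mathcal F_d$, with $|x^\star|=1$, for which the following holds. Run any augmentation that follows the schedule from $\xi_0=0$, and let $\hat x$ be any estimate computed from the seed and the first $T_K$ answers. Then*
$$\mathbb P\big(|\hat x-x^\star|\ge 1/E_K-\varepsilon\big)\ge1-\varepsilon,$$
*where the probability is over $F\sim\mathcal D$ and the seed. Consequently, for every decomposition $N=N_1+\dots+N_m$ with $q(N_i)<1$,*
$$\gamma_N(\pi)^N\ge\prod_{i=1}^m\big(1-\sqrt{q(N_i)}\big). \tag{8}$$

The proof is in Appendix A. The theorem says that a block of $N$ steps is worth at most one oracle call on a problem with condition number $1/q(N)$. For the triple momentum method one finds $q(N)=(1-(1-1/\sqrt\kappa)^N)^2$, so (8) returns $1-1/\sqrt\kappa$ for every $N$, as it must. Gradient descent and NAG respond more slowly, and we now show that (8) measures the resulting loss exactly.

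### 3.1 Results for gradient descent

Let $\pi(F,x)=x-\eta\nabla F(x)$ with $0<\eta\le1/\beta$. Here $r_0=1$ and $r_j=r(1-\eta\mu)^{j-1}$ for $j\ge1$.

The following augmentation keeps an auxiliary point, starting from $z_0=x_0$. During block $k$, of length $N=N_k$, it accumulates the average
$$\bar c_k=\sum_{j=1}^N(W_j-W_{j-1})\,c_j,\qquad W_j=\frac{r_j\,(r_{N-j}-r_N)}{2q(N)\,r_j-q(j)\,r_N}. \tag{9}$$
At the end of the block it chooses the correction so that
$$z_k=\frac{E_{k-1}}{E_k}z_{k-1}+\Big(1-\frac{E_{k-1}}{E_k}\Big)\bar c_k,\qquad x_{T_k}=\sigma_{k+1}y_N^++(1-\sigma_{k+1})z_k, \tag{10}$$
where $\sigma_k=\dfrac{E_{k-1}^2-1}{(1-q_k)(E_k^2-1)}$. If the schedule ends with block $K$, the output is $z_K$.

**Theorem 2.** *For every schedule, every $d$ and every $F\in\mathcal F_d$, the augmentation (9)–(10) satisfies*
$$|z_K-x^\star|\le|x_0-x^\star|/E_K .$$
*Hence $1/E_K$ is the exact dimension-free minimax error for the schedule, among deterministic and randomized augmentations. Moreover, for every $N\ge1$,*
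$$\gamma_N(\pi)=\Big(1-\sqrt{1-(1-1/\kappa)(1-\eta\mu)^{N-1}}\Big)^{1/N}, \tag{11}$$
*and (2) holds at this rate with a constant $p$.*

The proof is in Appendix C. For $\eta=1/\beta$, formula (11) can be written as
$$\gamma_N(\pi)^N=\frac{r^N}{1+\sqrt{1-r^N}}.$$
Plain gradient descent contracts by $r^N$ per period. The best correction therefore gains a factor of exactly $1+\sqrt{1-r^N}$, which is less than two however many gradients it has observed. When $N/\kappa\to0$, we obtain $1-\gamma_N(\pi)\sim1/\sqrt{N\kappa}$.

The same formula covers a nonsmooth baseline considered in [11].

**Corollary 1.** *Consider the proximal point method with parameter $\eta>0$ on proper, lower semicontinuous, $m$-strongly convex functions $f$. Let the augmentation observe the proximal points and the values of $f$ there. Then the optimal $N$-sparse rate is*
$$\Big(1-\sqrt{1-(1+\eta m)^{-N}}\Big)^{1/N}.$$

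*Proof.* The method is gradient descent with step $\eta$ on the Moreau envelope of $f$, and the two oracles carry the same information. The envelope lies in $\mathcal F_d$ with $\beta=1/\eta$ and $\mu=m/(1+\eta m)$, so $r=1/(1+\eta m)$. Theorem 2 gives the upper bound. The hard functions (15) are envelopes of functions with strong convexity modulus $\mu/r=m$, so Theorem 1 gives the lower bound. ∎

### 3.2 Results for Nesterov's accelerated method

Put $s=1/\sqrt\kappa$. The NAG baseline of [11, Corollary 2] has state $(x_t,x_{t-1})$ and iterates
$$y_t=x_t+\frac{1-s}{1+s}(x_t-x_{t-1}),\qquad x_{t+1}=y_t^+ .$$
By (3), this is
$$x_{t+1}=2(1-s)x_t-(1-s)^2x_{t-1}+s^2c(y_t). \tag{12}$$
Therefore $h_l=s^2(l+1)(1-s)^l$ and $r_N=(1+Ns)(1-s)^N$.

**Theorem 3.** *Let $\pi$ be NAG. For all $\kappa>1$ and $N\ge2$,*
$$\gamma_N(\pi)\ \ge\ \Big(1-\sqrt{1-(1+Ns)(1-s)^N}\Big)^{1/N}\ >\ 1-s . \tag{13}$$
*The first inequality is an equality if $N=2$ or if $N\le c_0\kappa^{1/4}$, where $c_0>0$ is an absolute constant. In these cases a deterministic linear augmentation attains the rate with a constant $p$. For $N=1$, the optimal rate is $1-s$.*

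The proof is in Appendix D. Thus corrections at every step can turn NAG into a method with the optimal rate, while corrections at every second step cannot. The next result quantifies the loss for all periods.

**Corollary 2.** *Let $\pi$ be NAG and let $\kappa\to\infty$.*

*(a) Uniformly in $N\ge1$,*
$$-\log\gamma_N(\pi)\le\sqrt{\frac{N+1}{2N\kappa}}\;\big(1+O(\kappa^{-1/4})\big),$$
*and this relation holds with equality for $N\le c_0\kappa^{1/4}$.*

*(b) For $N=2\lceil4\kappa^{1/4}\rceil$ and large $\kappa$, the first inequality in (13) is strict.*

*Proof.* Put $\varphi(j)=-\log(1-\sqrt{q(j)})$. Summing the $h_l$ gives, for $js\le1/2$,
$$q(j)=s^2\,\frac{j(j+1)}2\Big(1-\frac23(j-1)s+O(j^2s^2)\Big).$$
Hence $\varphi(j)/j=s\sqrt{(j+1)/(2j)}\,(1+O(js))$.

Let $M=\lceil\kappa^{1/4}\rceil$. If $N<2M$, apply (8) with one part. Otherwise apply it with parts of size $j\in[M,2M)$, for which $\varphi(j)/j=(s/\sqrt2)(1+O(\kappa^{-1/4}))$. This proves the inequality in (a), and Theorem 3 gives the equality.

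For $j\asymp\kappa^{1/4}$, the same expansion gives
$$\varphi(j)=\frac s{\sqrt2}\Big(j+\frac12+\delta j^2s+o(1)\Big),\qquad\delta=\frac1{2\sqrt2}-\frac13>\frac1{50}.$$
At $j=\lceil4\kappa^{1/4}\rceil$ we obtain $\varphi(2j)-2\varphi(j)=\frac s{\sqrt2}(32\delta-\frac12+o(1))>0$. So (8) with two equal parts is strictly stronger than (13). ∎

Part (b) shows that the exponent $1/4$ in Theorem 3 cannot be increased. Part (a) also covers the long periods that [11, Corollary 2] requires for ill-conditioned problems. Unaugmented NAG has convergence exponent $(2/3+o(1))/\sqrt\kappa$ [13]; see [14] for its exact rate. When $N$ and $\kappa$ are both large, no sparse augmentation raises the constant $2/3$ beyond $1/\sqrt2+o(1)$. This is a gain of about 6% at most, whereas corrections at every step gain 50%.

## 4 Consequences for learning to optimize

The augmentations in Theorems 2 and 3 satisfy $|v_t|=O(\gamma_N(\pi)^t)$, because $\pi$ is Lipschitz and fixes $\xi^\star$. Requiring exponential decay, as in [11], therefore costs nothing in these cases. The loss comes entirely from the injection schedule.

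Theorem 1 also limits average-case performance, since the designer may know $\mathcal D$ and train on it without restriction. It does not say that every distribution is hard. In particular, the loss disappears on quadratics, by the mechanism behind $s$-step Krylov methods [3].

**Proposition 1.** *Let $\pi$ be a linear baseline with $CB\ne0$, and let $N\ge1$. On the quadratic functions in $\mathcal F_d$, some $N$-sparse augmentation satisfies (2) with a constant $p$ and the Chebyshev rate $\gamma=(\sqrt\kappa-1)/(\sqrt\kappa+1)$.*

*Proof.* After discarding one block, we may start from a state $\iota x_0$. Let $S$ be the Hessian. Let $R_t$ be the Chebyshev polynomial of degree $t$ for $[\mu,\beta]$, normalized by $R_t(0)=1$. At each positive multiple $t$ of $N$, reset the state to $\iota\big(x^\star+R_t(S)(x_0-x^\star)\big)$.

By induction, every entry of $\xi_t-\xi^\star$ is a polynomial in $S$ of degree at most $t$, applied to $x_0-x^\star$. Since $CB\neq0$, the polynomial $P_t$ of the query has degree exactly $t$. Hence $R_t(\lambda)-1=\sum_{j<t}\alpha_j\lambda P_j(\lambda)$ for coefficients $\alpha_j$ independent of $F$. The reset point is therefore the computable vector $x_0+\sum_{j<t}\alpha_j\nabla F(y_j)$.

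Finally, $|R_t|\le2\gamma^t$ on $[\mu,\beta]$, and the error grows by at most a constant factor within a block. ∎

Tests on linear systems therefore cannot show whether a sparse architecture is expressive enough for nonquadratic problems.

## 5 Conclusion

The step response of a linear baseline limits what any sparse correction rule can achieve. The limit is exact for gradient descent and the proximal point method under every schedule. For NAG it is exact for periods up to order $\kappa^{1/4}$.

For NAG with longer periods we have only bounds, and we have not computed $c_0$. It is also open whether $\gamma_N(\pi)$ tends to the rate of unaugmented NAG as $N\to\infty$ with $\kappa$ fixed. Exact rates for projected baselines, for fixed dimension, and for injection times chosen online are further natural questions.

## Appendix A. Proof of Theorem 1

We first verify (7). By (6), $E_k-E_{k-1}\le\sqrt{q_k}E_k$, which gives the left inequality. For the right one, put $X_k=E_k+\sqrt{E_k^2-1}$ and $Y=(1-\sqrt{q_k})X_k$. Then (6) reads
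$$2E_{k-1}=Y+(1-q_k)/Y.$$
Since $E_{k-1}\ge1$, we have $(Y-1)^2\ge q_k$. Since $Y>1-\sqrt{q_k}$, it follows that $Y>1$. Now $Y+1/Y\ge2E_{k-1}=X_{k-1}+1/X_{k-1}$ implies $Y\ge X_{k-1}$. Thus $2E_K\ge X_K\ge\prod_k(1-\sqrt{q_k})^{-1}$.

The construction below uses the coefficient relation of [5, Theorem 4], with $1/\kappa$ replaced by the response of a block. The random frame and the radial term follow the approach of [4, 17].

**Step 1: coefficients.** Choose $\hat q_k\in(q_k,1)$ so close to $q_k$ that the corresponding solution of (6) satisfies $1/\hat E_K\ge1/E_K-\varepsilon/2$. Put $\theta_k=1-\hat E_{k-1}/\hat E_k\in(0,1)$ for $k\le K$, and $\theta_{K+1}=1$. By (6),
$$1-\frac{\hat q_k}{\theta_k}=\frac{\hat E_k\hat E_{k-1}-1}{\hat E_k^2-1}>0.$$
Starting from $P_1>0$, define positive numbers
$$P_{k+1}=(1-\theta_k)(1-\hat q_k/\theta_k)P_k,\qquad\zeta_k=\sqrt{\theta_kP_k},\qquad b_k=\sqrt{P_k/\theta_k}.$$
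Then $b_{K+1}=\zeta_{K+1}$. For $k\le K$ we have $b_k>\zeta_k$ and
$$(b_k-\zeta_k)(\zeta_k-\hat q_kb_k)=b_{k+1}\zeta_{k+1}. \tag{14}$$
Also $(\hat E_k^2-1)P_{k+1}=(\hat E_{k-1}^2-1)P_k+\zeta_k^2$. Summing gives $\sum_{k=1}^{K+1}\zeta_k^2=\hat E_K^2\zeta_{K+1}^2$. We choose $P_1$ so that this sum equals $1$, and then $\zeta_{K+1}=1/\hat E_K$.

**Step 2: the distribution.** Let $e_1,\dots,e_{K+1}$ be a uniformly random orthonormal frame in $\mathbb R^d$. For $1\le k\le K+1$, set
$$x^\star=\sum_{i=1}^{K+1}\zeta_ie_i,\qquad m_k=\sum_{i<k}\zeta_ie_i+b_ke_k,\qquad\ell_k(x)=\langle m_k,x^\star-x\rangle.$$
The number $\langle m_k,x^\star\rangle$ is deterministic, so $\ell_k$ depends only on $e_1,\dots,e_k$. Put $G=\max_k|m_k|$ and $\ell_0(x)=2G(|x|-M)$, where $M\ge1$ is chosen below. Define $\psi_k=\max_{0\le i\le k}\ell_i$ and
$$F_k(y)=\min_x\ \frac\mu r\Big(\frac12|x|^2+\psi_k(x)\Big)+\frac\beta2|x-y|^2. \tag{15}$$

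This Moreau envelope is $\beta$-smooth and strongly convex with modulus $(r/\mu+1/\beta)^{-1}=\mu$. The minimum in (15) is attained at $x=y^+$, and the optimality condition is
$$c(y)\in-\partial\psi_k(y^+), \tag{16}$$
where $y^+$ and $c(y)$ refer to $F_k$.

Let $\mathcal D$ be the law of $F=F_{K+1}$. The piece $\ell_{K+1}$ is active at $x^\star$ and has gradient $-x^\star$, so $x^\star$ minimizes $F$.

We need three properties of the pieces. The first two follow from $|\ell_k(x)|\le G(1+|x|)$ for $k\ge1$.

(P1) If $|x|\ge3M$, then $\ell_0(x)\ge\ell_k(x)$ for all $k$.

(P2) If $\ell_0(x)\ge\ell_1(x)$, then $|x|\ge M/3$.

Next, (14) gives
$$\ell_k(x)-\ell_{k+1}(x)=(b_k-\zeta_k)\big(\hat q_kb_k-\langle x,e_k\rangle\big)+b_{k+1}\langle x,e_{k+1}\rangle.$$
Because $\hat q_k>q_k$, there is a $\delta>0$, independent of $M$ and $d$, with the following property for all $k\le K$.

(P3) If $\langle x,e_k\rangle\le q_kb_k+\delta$ and $|\langle x,e_i\rangle|\le\delta$ for all $i>k$, then $\ell_k(x)\ge\ell_{k+1}(x)\ge\dots\ge\ell_{K+1}(x)$.

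**Step 3: an auxiliary run.** Run the algorithm while answering the queries of block $k$ with $F_k$. Let $o_{k,j}$ be the free responses (4) of block $k$ in this run. They depend only on the seed and $e_1,\dots,e_{k-1}$. The final estimate $\hat x$ depends only on the seed and $e_1,\dots,e_K$.

For $\tau\in(0,1)$, let $\mathcal G$ be the event that
$$|\langle o_{k,j},e_i\rangle|\le\tau|o_{k,j}|\quad\text{for all }k,\ j,\ i\ge k,\qquad\text{and}\qquad|\langle\hat x,e_{K+1}\rangle|\le\tau|\hat x|.$$
Conditionally on the seed and $e_1,\dots,e_{k-1}$, each $e_i$ with $i\ge k$ is uniform on the unit sphere of a subspace of dimension at least $d-K$. Chebyshev's inequality and a union bound give
$$\mathbb P(\mathcal G^c)\le\frac{(K+1)T_K+1}{\tau^2(d-K)}.$$

**Step 4: each block reveals one direction.** Assume $\mathcal G$ and fix a block $k$. Put $\Gamma=2G\sum_{l<\max_kN_k}|h_l|$. By (16), $|c_j|\le2G$, so $|y_j^+-o_{k,j}|\le\Gamma$. It follows that $|\langle y_j^+,e_i\rangle|\le\tau|y_j^+|+2\Gamma$ for $i\ge k$.

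By (16), $c_j$ is a convex combination of $m_1,\dots,m_k$ and possibly $-2Gy_j^+/|y_j^+|$. By (P2), the last vector can occur only if $|y_j^+|\ge M/3$. Its coordinates along $e_i$ for $i\ge k$ then have magnitude at most $2G(\tau+6\Gamma/M)$. The remaining part of $c_j$ has $e_k$-coordinate in $[0,b_k]$ and is orthogonal to $e_i$ for $i>k$.

Suppose that $|y_j^+|\le3M$. Then (4) and (5) give
$$\langle y_j^+,e_k\rangle\le q_kb_k+\delta',\qquad|\langle y_j^+,e_i\rangle|\le\delta'\quad(i>k),$$
where $\delta'=\tau(3M+\Gamma)+\Gamma(\tau+6\Gamma/M)$. Choose $M$ large, and then $\tau\le\varepsilon/4$ small, so that $\delta'\le\delta$. Then choose $d$ so that $\mathbb P(\mathcal G^c)\le\varepsilon$.

By (P3), or by (P1) if $|y_j^+|>3M$, we have $\psi_{K+1}(y_j^+)=\psi_k(y_j^+)$. Since $\psi_{K+1}\ge\psi_k$ everywhere, $y_j^+$ also solves (15) for $F$. Hence $F$ and $F_k$ have the same value and gradient at $y_j$. By induction on time, the auxiliary run and the true run coincide on $\mathcal G$.

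**Step 5: conclusion.** If $|\hat x|\ge2$, the error is at least $1$. Otherwise, on $\mathcal G$,
$$|\hat x-x^\star|\ge\zeta_{K+1}-2\tau\ge1/E_K-\varepsilon.$$
This proves the first claim.

An $N$-sparse augmentation also follows the schedule that repeats $N_1,\dots,N_m$. Suppose that (2) holds, take $J$ repetitions, and use $\hat x=C\xi_{JN}$. Letting $\varepsilon\to0$ and applying (7), we obtain
$$|C|\,|\iota|\,p(JN)\,\gamma^{JN}\ge\prod_{i=1}^m\big(1-\sqrt{q(N_i)}\big)^J.$$
Taking $J$-th roots and letting $J\to\infty$ proves (8). ∎

## Appendix B. An inequality for one block

Our augmentations form only affine combinations of points, so they commute with translations. From now on we assume $x^\star=0$ and $F(0)=0$.

The function $\tilde F=F-\frac\mu2|\cdot|^2$ is convex and $(\beta-\mu)$-smooth, with gradient $-\mu c$. By [12, Theorem 2.1.5],
$$\tilde F(u)\ge\tilde F(y)+\langle\nabla\tilde F(y),u-y\rangle+\frac{|\nabla\tilde F(u)-\nabla\tilde F(y)|^2}{2(\beta-\mu)}.$$
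Define $H(y)=\frac r\mu\tilde F(y)-\frac1{2\kappa}|c(y)|^2$. Multiplying the inequality by $r/\mu$ and using (3) gives
$$H(y)+\langle c(y),y^+-u^+\rangle\le H(u)\qquad\text{for all }u,y. \tag{17}$$
We have $H(0)=0$, and taking $y=0$ shows that $H\ge0$.

Assume that all $h_l\ge0$, and put $h_{-1}=0$. Given numbers $a_0=0,a_1,\dots,a_N=1$, define
$$W_j=\frac{a_jq(j)+q(N)-q(N-j)}{2q(N)},\qquad w_j=W_j-W_{j-1},\qquad\bar c=\sum_{j=1}^Nw_jc_j. \tag{18}$$
Note that $\sum_jw_j=1$. Let $L$ be the lower triangular matrix with entries
$$L_{ji}=a_jh_{j-i}-a_{j-1}h_{j-i-1}\qquad(i\le j).$$
Put $Q=(L+L^\top)/2$ and $Q(c)=\sum_{i,j}Q_{ij}\langle c_i,c_j\rangle$. Row $j$ of $L$ sums to $a_jq(j)-a_{j-1}q(j-1)$, and column $j$ sums to $h_{N-j}$. Therefore
$$Q\mathbf 1=q(N)\,w. \tag{19}$$

**Lemma 1.** *Suppose that the free response of a block is $U_ju^++Z_jz$, for points $u,z$ and scalars $U_j,Z_j$. Assume that, for $1\le j\le N$:*

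*(i) $a_jZ_j=W_jZ_N$;*

*(ii) $a_jU_j$ and $a_j(1-U_j)$ are nonnegative and nondecreasing in $j$;*

*(iii) $Q\succeq0$.*

*Then*
$$H(y_N)+Z_N\langle\bar c,z\rangle+Q(c)\le U_NH(u)\qquad\text{and}\qquad Q(c)\ge q(N)|\bar c|^2. \tag{20}$$

*Proof.* Apply (17) at $y=y_j$ with the three comparison points $y_{j-1}$, $u$ and $0$. Use the respective weights
$$a_{j-1},\qquad a_jU_j-a_{j-1}U_{j-1},\qquad a_j(1-U_j)-a_{j-1}(1-U_{j-1}),$$
omitting terms that contain $a_0$. By (ii) the weights are nonnegative, and they sum to $a_j$. Using (4) and (i), the weighted sum is
$$a_jH(y_j)+\Big\langle c_j,\ w_jZ_Nz+\sum_{i\le j}L_{ji}c_i\Big\rangle\le a_{j-1}H(y_{j-1})+(a_jU_j-a_{j-1}U_{j-1})H(u).$$
Summing over $j$ gives the first inequality. By (19) and (iii),
$$Q(c)-q(N)|\bar c|^2=Q(c_1-\bar c,\dots,c_N-\bar c)\ge0.\qquad∎$$

## Appendix C. Proof of Theorem 2

Put $\lambda=1-\eta\mu\ge r$. Then $h_0=1-r$ and $h_l=r(1-\lambda)\lambda^{l-1}$ for $l\ge1$. In particular, $h_l\le\lambda h_{l-1}$ for all $l\ge1$.

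**One block.** Suppose that a block of length $N$ starts at $\sigma u^++(1-\sigma)z$ with $\sigma\in[0,1]$. Then $U_j=\sigma r_j$ and $Z_j=(1-\sigma)r_j$. Take $W_j$ from (9), and set $a_j=W_jr_N/r_j$. Substitution shows that (18) holds with these values, and (i) is immediate. These multipliers are a strongly convex counterpart of those used for gradient descent in [6].

We can rewrite (9) as
$$W_j=\frac{r_{N-j}-r_N}{2q(N)-r_Nq(j)/r_j}.$$
As $j$ goes from $0$ to $N$, the numerator increases from $0$ with increments $h_{N-j}$. The denominator decreases from $2q(N)$ to $q(N)$. Hence
$$w_j\ge\frac{h_{N-j}}{2q(N)}>0.$$
Condition (ii) follows, because $a_jU_j=\sigma r_NW_j$ and $a_j(1-U_j)=r_NW_j(1/r_j-\sigma)$.

For $i<j$ we have
$$L_{ji}\le h_{j-i}\Big(a_j-\frac{a_{j-1}}\lambda\Big)=h_{j-i}\frac{r_N}{r_j}w_j=h_{N-i}w_j\le2q(N)w_iw_j.$$
So the symmetric matrix $Q-q(N)ww^\top$ has nonpositive off-diagonal entries. Its row sums vanish by (19). It is therefore a graph Laplacian, which proves (iii).

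**Chaining the blocks.** Let $u_k$ be the last query of block $k$, and put $u_0=x_0$. Block $k$ has the form above with $\sigma=\sigma_k$, $u=u_{k-1}$ and $z=z_{k-1}$. By (6) and $U_N+Z_N=1-q_k$,
$$(E_k^2-1)U_N=E_{k-1}^2-1,\qquad(E_k^2-1)Z_N=2E_{k-1}(E_k-E_{k-1}).$$
Both quantities are nonnegative, so $\sigma_k\in[0,1]$.

Multiply (20) by $E_k^2-1$ and add $E_{k-1}^2|z_{k-1}|^2$ to both sides. By (6) and the identity $E_kz_k=E_{k-1}z_{k-1}+(E_k-E_{k-1})\bar c_k$, this gives
$$(E_k^2-1)H(u_k)+E_k^2|z_k|^2\le(E_{k-1}^2-1)H(u_{k-1})+E_{k-1}^2|z_{k-1}|^2.$$
Since $H\ge0$ and $E_0=1$, we conclude that $|z_K|\le|x_0|/E_K$. Theorem 1 shows that this is optimal.

**The periodic case.** Let $N_k=N$ and $\rho=1-\sqrt{q(N)}$. A gradient step of size $\eta\le1/\beta$ contracts the distance to the minimizer by the factor $1-\eta\mu$. Hence $|u_k^+|\le r_N|x_{T_{k-1}}|$. Also $r_N\sigma_{k+1}\le E_k^2/E_{k+1}^2$, so (10) gives
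$$E_{k+1}^2|x_{T_k}|\le E_k^2|x_{T_{k-1}}|+\frac{E_{k+1}^2}{E_k}|x_0|.$$
By (7), $\rho^{-k}/2\le E_k\le\rho^{-k}$. Summing the geometric series yields $|x_{T_k}|\le D\rho^k|x_0|$, where $D$ depends only on $\rho$. Distances do not increase between corrections. Thus (2) holds with $\gamma=\rho^{1/N}$ and a constant $p$, and (8) completes the proof of (11). ∎

## Appendix D. Proof of Theorem 3

Write $\lambda=1-s$, $\omega=\sqrt{q(N)}$ and $\rho=1-\omega$. The first inequality in (13) is (8). The second says that $\rho>\lambda^N$, or equivalently $q(N)<(1-\lambda^N)^2$. This reduces to $\lambda^N>1-Ns$, which is Bernoulli's inequality for $N\ge2$.

**Reduction to Lemma 1.** The homogeneous solutions of (12) are the sequences $\lambda^j$ times an affine function of $j$. One of them is $r_j=(1+js)\lambda^j$, with $r_{-1}=r_0=1$. We will find another, $Z_j$, with $Z_N=2\omega\rho$. We will also find weights $a_j$ such that (i) and (ii) hold for $U_j=r_j-Z_j$, and $Q\succ0$. Note that then $U_N=\rho^2$.

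Given these data, the augmentation is as follows. It lets the first block run from $\xi_0$ and sets $z_1=u_1^+$, where $u_k$ is the last query of block $k$. After each later block it sets $z_k=\rho z_{k-1}+\omega\bar c_k$, with $\bar c_k$ given by (18). After every block $k\ge1$, it resets the state to
$$\big(U_0u_k^++Z_0z_k,\ \ U_{-1}u_k^++Z_{-1}z_k\big).$$
Both entries are affine combinations, and the next free response is $U_ju_k^++Z_jz_k$. Lemma 1 gives
$$H(u_{k+1})+|z_{k+1}|^2\le\rho^2\big(H(u_k)+|z_k|^2\big).$$

Let $D$ denote constants that depend only on $\kappa$ and $N$. We have $H(u_1)+|z_1|^2\le D|\xi_0|^2$, so $\sqrt{H(u_k)}$ and $|z_k|$ are at most $D\rho^k|\xi_0|$. Since $Q\succ0$, the first inequality in (20) gives $|c_j|\le D\rho^k|\xi_0|$ throughout block $k+1$. By (4),
$$|u_{k+1}^+|\le\rho^2|u_k^+|+D\rho^k|\xi_0|,$$
and hence $|u_k^+|\le D\rho^k|\xi_0|$. Every state in block $k+1$ is a fixed linear combination of $u_k^+$, $z_k$ and the $c_j$. This proves (2) with $\gamma=\rho^{1/N}$ and a constant $p$. It remains to construct $Z_j$ and $a_j$.

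**The cases $N=1$ and $N=2$.** For $N=1$ the conditions are immediate. For $N=2$, the values $Z_1,Z_2$ can be prescribed freely. Choose them so that $U_1=\rho$ and $U_2=\rho^2$, and take $a_1=\rho$. For $j=1$, both sides of (i) equal $\rho(\omega-q(1))$. Condition (ii) is clear. Finally,
$$Q(c)=s^2\big(\rho|c_1|^2+(2\lambda-\rho)\langle c_1,c_2\rangle+|c_2|^2\big)$$
is positive definite, because $\lambda^2<\rho<1$ implies $|2\lambda-\rho|<2\sqrt\rho$.

**The case $N\le c_0\kappa^{1/4}$.** All implied constants below are absolute. We first fix a large absolute constant $\Lambda\ge1$. We then take $c_0$ so small that $\varepsilon:=\Lambda N^2s\le\Lambda c_0^2$ is below a small absolute threshold. Set
$$Z_j=2\omega\rho\,\zeta_j,\qquad\zeta_j=\frac{\lambda^{j-N}}N\Big(j+\frac\varepsilon N(N-j)\Big).$$
Since $h_l=s^2(l+1)(1+O(Ns))$ for $0\le l<N$, we have
$$\frac{2q(N)}N=s^2(N+1)(1+O(Ns)),\qquad\nu_j:=q(N)-q(N-j)\asymp jNs^2\quad(1\le j\le N).$$

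*Condition (i).* It holds if $1/a_j=(2q(N)\zeta_j-q(j))/\nu_j$, and we define $a_j$ in this way. Positivity is verified below. Write
$$\frac1{a_j}=1+\frac{f_j}{\nu_j}+\frac\varepsilon Ng_j,$$
where
$$f_j=\frac{2q(N)}Nj\lambda^{j-N}-q(j)-\nu_j,\qquad g_j=\frac{2q(N)}N\lambda^{j-N}\frac{N-j}{\nu_j}.$$
Here $f_0=f_N=g_N=0$, so $a_N=1$. The leading terms cancel in
$$f_{j+1}-f_j=s^2\big[(N+1)-(j+1)-(N-j)\big]+O(N^2s^3)=O(N^2s^3).$$
Hence $f_j=O(jN^2s^3)$. Using $\nu_{j+1}-\nu_j=h_{N-j-1}=O(Ns^2)$, we obtain, for $1\le j<N$,
$$\frac{f_j}{\nu_j}-\frac{f_{j+1}}{\nu_{j+1}}=O\Big(\frac{Ns}j\Big)=O\Big(\frac\varepsilon{\Lambda j^2}\Big).$$
On the other hand,
$$g_j-g_{j+1}=\frac{2q(N)}N\lambda^{j-N}\Big[\frac{(N-j)h_{N-j-1}}{\nu_j\nu_{j+1}}+\frac{1+s(N-j-1)}{\nu_{j+1}}\Big]\asymp\frac{(N-j)^2}{Nj^2}+\frac1j\asymp\frac N{j^2}.$$
For large $\Lambda$ it follows that $1/a_j-1/a_{j+1}\asymp\varepsilon/j^2$. Summing backwards from $a_N=1$ shows that the $a_j$ are positive and that
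$$a_j=1-O(\varepsilon/j),\qquad a_{j+1}-a_j\asymp\varepsilon/j^2\qquad(1\le j<N). \tag{21}$$

*Condition (ii).* We have $\zeta_{j+1}-\zeta_j=(1+O(\varepsilon))/N$ and $\omega\le Ns$. Therefore
$$0<U_j-U_{j+1}=h_j+2\omega\rho(\zeta_{j+1}-\zeta_j)=O(s).$$
Moreover, $1/4\le\rho^2\le U_j\le1$ for $1\le j\le N$. So $a_j(1-U_j)$ is nonnegative and nondecreasing, and $U_j/U_{j+1}=1+O(s)$. By (21), $a_{j+1}/a_j-1\asymp\varepsilon/j^2\ge\Lambda s$. For large $\Lambda$, the product $a_jU_j$ is thus nondecreasing as well.

*Positive definiteness.* Put $l=j-i$. We have $h_l-h_{l-1}=s^2(1+O(Ns))$, $h_{l-1}\le js^2$ and $Ns\le\varepsilon/j$. By (21),
$$L_{ji}=a_j(h_l-h_{l-1})+(a_j-a_{j-1})h_{l-1}=s^2\big(1+O(\varepsilon/j)\big),$$
where the second term vanishes for $j=1$. Consequently,
$$\frac{Q(c)}{s^2}\ge\frac12\Big|\sum_jc_j\Big|^2+\frac12\sum_j|c_j|^2-O(\varepsilon)\sum_j|c_j|\,\frac1j\sum_{i\le j}|c_i|.$$
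Hardy's inequality states that $\sum_j\big(\frac1j\sum_{i\le j}|c_i|\big)^2\le4\sum_j|c_j|^2$. Together with the Cauchy–Schwarz inequality, it bounds the last double sum by $2\sum_j|c_j|^2$. Hence $Q\succ0$ for small $\varepsilon$, which completes the proof. ∎
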